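# The best Newton contraction radius of monotone penalty equations for positive definite second-order cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalty approaches replace a second-order cone linear complementarity problem by nonlinear equations, which are then solved by Newton's method. For equations of accuracy $\delta$, we determine how large a ball around their solution can be if every Newton step started in it is to halve the error. Both requirements are imposed for all right-hand sides in the unit ball. The matrix is fixed and positive definite, at least one cone has dimension three or more, and $\delta\to0^+$. For monotone penalties defined through the spectral decomposition, the best radius has order $\delta^2$. This class contains the approximate lower order penalties of Hao, Nguyen and Chen, with any kernel and any parameters. For arbitrary continuously differentiable monotone penalties, the best radius has order $\delta^{3/2}/\ln(1/\delta)$. The latter order is attained by a smooth penalty that breaks the rotational symmetry of the cone near its vertex.

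**Keywords** Second-order cone · Linear complementarity problem · Penalty equations · Smoothing approximation · Newton's method

**Mathematics Subject Classification** 90C33 · 90C25 · 65H10

## 1 Introduction

We consider the second-order cone linear complementarity problem (SOCLCP) of finding $x\in\mathbb R^n$ with

$$x\in\mathcal K,\qquad Ax-b\in\mathcal K,\qquad x^T(Ax-b)=0. \tag{1}$$

Here $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$ is a product of second-order cones (SOCs)

$$\mathcal K^{n_i}=\{(t,z)\in\mathbb R\times\mathbb R^{n_i-1}\mid \|z\|\le t\}.$$

The power penalty method of Wang and Yang [16] was carried over to a single SOC in [11]. Hao, Nguyen and Chen [10] combined it with the convolution smoothing of [4] and obtained the approximate lower order penalty equations (LOPEs)

$$Ax-\alpha\Phi^-(\mu,x)^\sigma=b,\qquad \alpha\ge1,\quad \mu>0,\quad \sigma\in(0,1]. \tag{2}$$

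The map $\Phi^-(\mu,\cdot)$ applies a smoothing function $\phi^-(\mu,s)$ of $\max\{0,-s\}$ to the spectral values of each block. For positive definite $A$ and small enough $\mu$, they bound the error by $C\alpha^{-1/\sigma}$. Nonlinear problems are treated in [13]. In [10], the equations (2) are solved by a Newton-type iteration and several smoothing functions are ranked numerically. The algorithm is reported to succeed less often when the parameters change quickly. This raises the question of how much a better penalty can help Newton's method at a given accuracy.

Newton's region of convergence has been studied for particular penalties. Böhmer and Grossmann [3] estimate the area of contraction for a penalty method for obstacle problems. The logarithmic barrier for smooth inequality constraints is analyzed in [15,17]. Optimization over all smoothings appears in the work of Samakhoana and Grimmer [14], who characterize the best smoothings of sublinear functions and cones for a given smoothness constant. For the Euclidean norm and the SOC, their optimal smoothings are unique and rotationally symmetric. We know of no earlier bound on Newton's contraction radius that covers all monotone penalties for (1).

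In this paper, we study the penalty equations

$$F(x):=Ax-G(x)=b, \tag{3}$$

where $-G$ is any continuous monotone map that does not depend on $b$. We require the solution of (3) to lie within $\delta$ of the solution of (1) whenever $\|b\|\le1$. The *Newton radius* is the largest distance from the solution of (3) within which a Newton step halves the error, for all such $b$. For fixed positive definite $A$ and fixed $\mathcal K$ with $\max_i n_i\ge3$, we obtain the following orders as $\delta\to0^+$.

| Class of monotone penalties | Best Newton radius | Reference |
|---|---|---|
| Spectral maps, including all of (2) | $\Theta(\delta^2)$ | Theorem 3.1 |
| All continuously differentiable maps | $\Theta\big(\delta^{3/2}/\ln(1/\delta)\big)$ | Theorems 4.1 and 5.1 |

Thus no choice of kernel or parameters in (2) improves the order $\delta^2$. In contrast to [14], a strictly better order is obtained by giving up rotational symmetry.

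The rest of the paper is arranged as follows. Sect. 2 contains the definitions and two general lemmas. Sect. 3 treats spectral penalties. Sect. 4 proves the upper bound for general penalties, and Sect. 5 constructs a penalty that attains it. Sect. 6 gives conclusions.

Throughout, $\|\cdot\|$ is the Euclidean norm or an induced operator norm, and $[s]_+=\max\{0,s\}$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $A$ and $\mathcal K$. The same holds for the thresholds implicit in the word "small". We write $D^j$ for the $j$th derivative. For a real function $N$, the vector $\nabla^3N[v,v]$ is the second derivative of $\nabla N$ in the direction $v$.

## 2 Preliminary results

A block $x=(t,z)$ has the spectral decomposition

$$x=\lambda_1u^{(1)}+\lambda_2u^{(2)},\qquad \lambda_j=t+(-1)^j\|z\|,\qquad u^{(j)}=\tfrac12\big(1,(-1)^j\theta\big),$$

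where $\theta=z/\|z\|$, or any unit vector if $z=0$. For $g:\mathbb R\to\mathbb R$, put $g^{\rm soc}(x)=g(\lambda_1)u^{(1)}+g(\lambda_2)u^{(2)}$. On a block of dimension one, $g^{\rm soc}=g$.

We use the following result from [5]. If $g$ is differentiable at $\lambda_1$ and $\lambda_2$, then $g^{\rm soc}$ is differentiable at $x$. Its Jacobian is $g'(t)I$ if $z=0$, and otherwise it is

$$\begin{bmatrix}k_+&k_-\theta^T\\ k_-\theta&k_0I+(k_+-k_0)\theta\theta^T\end{bmatrix},\qquad k_\pm=\frac{g'(\lambda_2)\pm g'(\lambda_1)}2,\quad k_0=\frac{g(\lambda_2)-g(\lambda_1)}{\lambda_2-\lambda_1}. \tag{4}$$

The next assumption, which is that of [10], holds throughout.

**Assumption 2.1** There is $a_0>0$ with $y^TAy\ge a_0\|y\|^2$ for all $y\in\mathbb R^n$. Symmetry of $A$ is not required.

We call $G:\mathbb R^n\to\mathbb R^n$ a *penalty map* if it is continuous and $-G$ is monotone. By strong monotonicity, (1) and (3) have unique solutions $x^*(b)$ and $x_G(b)$, and both are $(1/a_0)$-Lipschitz in $b$; see [8]. Moreover, $\|F'(x)^{-1}\|\le1/a_0$ wherever $G$ is differentiable.

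Monotonicity is necessary if (3) is to be uniquely solvable for all positive definite $A$ and all $b$. Indeed, suppose that $s=x-x'$ and $y=G(x)-G(x')$ satisfy $s^Ty>0$. Then the positive definite matrix $A=I-ss^T/s^Ts+yy^T/s^Ty$ gives $F(x)=F(x')$.

A map is *spectral* if it applies $g^{\rm soc}$ to each block, for some continuous nonincreasing $g$. Such a map is a penalty map, because $-g^{\rm soc}$ is the gradient of the convex function $\frac12(f(\lambda_1)+f(\lambda_2))$ with $f'=-g$. The LOPEs (2) correspond to $g=\alpha\phi^-(\mu,\cdot)^\sigma$.

**Definition 2.1** The error of a penalty map $G$ is

$$\operatorname{Err}(G)=\sup_{\|b\|\le1}\|x_G(b)-x^*(b)\|.$$

Let $x^+=x-F'(x)^{-1}(F(x)-b)$ be the Newton iterate. The Newton radius $\operatorname{Rad}(G)$ is the supremum of all $\rho\ge0$ such that

$$\|x^+-x_G(b)\|\le\tfrac12\|x-x_G(b)\| \tag{5}$$

whenever $\|b\|\le1$, $\|x-x_G(b)\|\le\rho$, and $G$ is differentiable at $x$.

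A pair $(\hat x,\hat y)\in\mathcal K\times\mathcal K$ is called *complementary* if $\hat x^T\hat y=0$.

**Lemma 2.1** *Let $G$ be a penalty map, $\|b\|\le1$, $x=x_G(b)$ and $y=G(x)$. Then:*

(a) $\|x\|+\|y\|\le C(1+\|G(0)\|)$.

(b) $\|x-x^*(b)\|\le C(\|x-\hat x\|+\|y-\hat y\|)$ *for every complementary pair $(\hat x,\hat y)$.*

**Proof** Part (a) follows from $x_G(-G(0))=0$, the Lipschitz continuity of $x_G$, and $y=Ax-b$. For (b), note that $\hat x=x^*(A\hat x-\hat y)$ and $b=Ax-y$, and use the Lipschitz continuity of $x^*$. □

The next lemma is a form of the affine invariant estimate of Deuflhard and Heindl [7].

**Lemma 2.2** *Let $G$ be a $C^2$ penalty map, $\bar x=x_G(b)$ and $\omega>0$. Suppose that, for every $x$ with $\|x-\bar x\|\le1/\omega$ and every $\|v\|\le1$, there is a vector $d$ with*

$$\|d\|+\|G''(x)[v,v]-G'(x)d\|\le\omega. \tag{6}$$

*Then $\|x^+-\bar x\|\le C\omega\|x-\bar x\|^2$ for all such $x$.*

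**Proof** The matrices $(F')^{-1}$ and $(F')^{-1}G'=(F')^{-1}A-I$ have norm at most $C$. Hence (6) and polarization give $\|(F')^{-1}F''\|\le C\omega$ on the ball. Put $v=\bar x-x$ and $Z(s)=F'(x)^{-1}F'(x+sv)$. Then $Z(0)=I$ and $\|Z'(s)\|\le C\omega\|v\|\|Z(s)\|$. Since $\omega\|v\|\le1$, Gronwall's inequality gives $\|Z(s)-I\|\le C\omega\|v\|$ on $[0,1]$. Finally, $x^+-\bar x=\int_0^1(Z(s)-I)v\,ds$. □

## 3 Newton radius of spectral penalty equations

For $p\ge2$, the smoothing function $\psi_2^p$ of [10] is $\psi_2^p(\mu,s)=\mu\psi(s/\mu)$, where

$$\psi(s)=\begin{cases}-s&\text{if } s\le-\frac1{p-1},\\[2pt] \frac1{p-1}\left[\frac{(p-1)(1-s)}p\right]^p&\text{if } -\frac1{p-1}<s<1,\\[2pt] 0&\text{if } s\ge1.\end{cases}$$

We show that this family attains the best order available to spectral maps.

**Theorem 3.1** *Suppose that Assumption 2.1 holds and $\max_in_i\ge3$. For all small $\delta>0$, the following hold.*

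(a) *Every spectral penalty map with $\operatorname{Err}(G)\le\delta$ satisfies $\operatorname{Rad}(G)\le C\delta^2$.*

(b) *Let $\sigma\in(0,1]$ and $p\ge2/\sigma$. There is $\alpha\geq 1$ such that the LOPEs (2) with $\phi^-=\psi_2^p$ and $\mu=\alpha^{-1/\sigma}$ satisfy $\operatorname{Err}(G)\le\delta$ and $\operatorname{Rad}(G)\ge c\delta^2$. The constants in this part may also depend on $p$ and $\sigma$.*

**Proof** (a) Assume $n_1\ge3$. Let $e\in\mathbb R^n$ have all blocks equal to $(1,0)$, and put $\gamma=1/(2\sqrt r)$. We first find two suitable points on the graph of $g$. Recall that spectral values are $\sqrt2$-Lipschitz and that $g$ is differentiable almost everywhere.

For $b=-\gamma e$ we have $x^*(b)=0$. Hence $\|x_G(b)\|\le\delta$ and $G(x_G(b))=\gamma e+O(\delta)$. Taking a spectral value of the first block and perturbing it slightly, we obtain a point $s_1$ at which $g$ is differentiable and

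$$|s_1|\le2\delta,\qquad g(s_1)=\gamma+O(\delta).$$

For $b=sAe$ with $s\in\{0,4\delta\}$, we have $x^*(b)=se$ and $G(x_G(b))=O(\delta)$. So $g=O(\delta)$ at a point within $\sqrt2\delta$ of $0$ and at a point within $\sqrt2\delta$ of $4\delta$. These points are at least $\delta$ apart. By monotonicity, the integral of $|g'|$ between them is $O(\delta)$. Thus there is a point $s_2$ between them with

$$|s_2|\le6\delta,\qquad g(s_2)=O(\delta),\qquad |g'(s_2)|\le C.$$

For small $\delta$ we have $g(s_1)-g(s_2)\ge\gamma/2$, and therefore $0<s_2-s_1\le8\delta$.

For a unit vector $\theta\in\mathbb R^{n_1-1}$, let $x(\theta)$ have first block $\frac{s_1}2(1,-\theta)+\frac{s_2}2(1,\theta)$ and all other blocks $(s_2,0)$. Then $\|F(x(\theta))\|\le1$, and $G$ is differentiable at $x(\theta)$.

Let $0<\tau\le1$. Since $n_1\ge3$, there are unit vectors $\theta,\theta'$ with $\|\theta-\theta'\|=\tau$. Put $x=x(\theta)$ and $x'=x(\theta')$, so that $\|x-x'\|\le4\delta\tau$. Let $q$ have first block $(1,\theta)$ and all other blocks zero. By (4), $G'(x)^Tq=g'(s_2)q$, and so $\|F'(x)^Tq\|\le C$. Moreover,

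$$q^T\big(G(x')-G(x)\big)=\tfrac14\big(g(s_1)-g(s_2)\big)\tau^2\ge\gamma\tau^2/8. \tag{7}$$

Suppose that $\operatorname{Rad}(G)>4\delta\tau$, and apply (5) with $b=F(x')$. This gives $\|x-x^+\|\le6\delta\tau$, whence

$$q^T\big(G(x')-G(x)\big)=q^TF'(x)(x-x^+)-q^TA(x-x')\le C\delta\tau .$$

By (7), $\tau\le C_1\delta$ for a constant $C_1$. Choosing $\tau=2C_1\delta$ therefore shows that $\operatorname{Rad}(G)\le8C_1\delta^2$.

(b) Here $g(s)=\psi(s/\mu)^\sigma$. Let $\|b\|\le 1$. By Lemma 2.1(a), each spectral value $\lambda$ of $x_G(b)$ has $g(\lambda)\le C$, and hence $\lambda\ge-C\mu$. Replace all spectral values below $\mu$ by zero. The resulting vector is complementary to $G(x_G(b))$, so $\operatorname{Err}(G)\le C\mu$ by Lemma 2.1(b).

Since $p\sigma\ge2$, the derivative $g'$ is $C\mu^{-2}$-Lipschitz. So are $k_0$ and $k_\pm$ in (4), as functions of $(t,z)$. Also $|k_-|+|k_+-k_0|\le C\mu^{-2}\|z\|$, while the derivative of $\theta$ has norm at most $1/\|z\|$. Consequently $G'$ is $C\mu^{-2}$-Lipschitz, and

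$$\|x^+-x_G(b)\|\le C\mu^{-2}\|x-x_G(b)\|^2.$$

It remains to take for $\mu$ a small constant multiple of $\delta$. □

In particular, whenever the parameters in (2) give the error $O(\alpha^{-1/\sigma})$ for all $\|b\|\le1$, the Newton radius is $O(\alpha^{-2/\sigma})$.

**Remark 3.1** The condition $\max_in_i\ge3$ is needed, both here and in Theorem 4.1. Suppose that all $n_i\le2$, and take $g(s)=e^{-s/\mu}$. Then $G$ acts coordinatewise in a fixed orthogonal basis, so $G''[v,v]=G'd$ with $\|d\|\le C\|v\|^2/\mu$. Lemma 2.2 gives $\operatorname{Rad}(G)\ge c\mu$. Splitting the spectral values at $\mu\ln(1/\mu)$ in Lemma 2.1 gives $\operatorname{Err}(G)\le C\mu\ln(1/\mu)$. Hence the radius $c\delta/\ln(1/\delta)$ is attainable in this case.

## 4 Upper bound for general penalty equations

In this section $n_1\ge3$, and $G$ is a $C^1$ penalty map with $\operatorname{Err}(G)\le\delta$. The argument compares two volumes. Condition (5) forces certain sets of right-hand sides to be comparable in volume to their convex hulls. Accuracy forces the same sets to lie in a thin curved layer.

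We use Minty's parametrization [12] of the graph of $F$, after scaling $x$ by $1/\delta$. The map $b\mapsto w=b+x_G(b)/\delta$ is strongly monotone and $C^1$, so it is a diffeomorphism of $\mathbb R^n$. Denote its inverse by $B$. Since $x_G$ is monotone, both

$$w\mapsto B(w)\qquad\text{and}\qquad w\mapsto w-B(w)=x_G(B(w))/\delta$$

are $1$-Lipschitz.

**Lemma 4.1** *Let $0<\varepsilon<\operatorname{Rad}(G)/\delta$. Let $Q$ be a closed cube of side $\ell\ge\varepsilon$ such that $\|B\|\le1$ on the $\varepsilon$-neighborhood of $Q$. Then*

$$\operatorname{vol}(\operatorname{conv}B(Q))\le e^{C\ell/\varepsilon}\operatorname{vol}B(Q).$$

**Proof** Let $w\in Q$ and $\|w'-w\|\le\varepsilon$. The points $x=x_G(B(w))$ and $x'=x_G(B(w'))$ satisfy $\|x-x'\|\le\delta\|w-w'\|<\operatorname{Rad}(G)$. Since $B'(w)^{-1}=I+F'(x)^{-1}/\delta$, condition (5) with $b=B(w')$ gives

$$\big\|B'(w)^{-1}\big(B(w')-B(w)\big)-(w'-w)\big\|=\frac{\|x^+-x'\|}{\delta}\le\frac{\|w'-w\|}2. \tag{8}$$

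Now let $w,w'\in Q$ with $\|w-w'\|\le\varepsilon/2$, and put $T=B'(w)^{-1}B'(w')$. For $\|v\|=\varepsilon/2$, consider the vector

$$B'(w)^{-1}\big(B(w'+v)-B(w')\big).$$

By (8) at $w'$, it equals $T(v+v')$ with $\|v'\|\le\|v\|/2$. By two applications of (8) at $w$, its norm is at most $\frac92\|v\|$. Hence $\|T\|\le\frac92+\frac12\|T\|$, that is, $\|T\|\le9$.

Subdividing segments, we get $\|B'(w)^{-1}B'(w')\|\le e^{C\ell/\varepsilon}$ for all $w,w'\in Q$. By integration, for each $w\in Q$ the set $B(Q)$ lies in the ellipsoid

$$\{B(w)+B'(w)v\mid \|v\|\le\sqrt n\,\ell e^{C\ell/\varepsilon}\}.$$

Since $\ell/\varepsilon\ge1$, this ellipsoid has volume at most $e^{C\ell/\varepsilon}\ell^n|\det B'(w)|$, with a larger $C$. Averaging over $w\in Q$ completes the proof. □

Write $b=(t,z,\xi)$, where $(t,z)$ is the first block, and set

$$\tau(b)=t+\|z\|,\qquad \pi(b)=(z,\xi)\in\mathbb R^{n-1}.$$

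Fix $b^0$ with $\|b^0\|=1/2$, $\tau(b^0)=0$, $z^0\ne0$ and $z^0_1=0$, whose other blocks are interior to $-\mathcal K^{n_i}$. This is possible because $n_1\ge3$. Fix $\varrho>0$ so small that, on the closed ball $\Omega$ of radius $4\varrho$ about $b^0$,

$$\|b\|\le1,\qquad \operatorname{dist}(b,-\mathcal K)=[\tau(b)]_+/\sqrt2,\qquad \frac{\partial^2\|z\|}{\partial z_1^2}\ge c.$$

We have $x^*(b)=0$ for $b\in-\mathcal K$. Also $\operatorname{dist}(b,-\mathcal K)\le\|A\|\|x^*(b)\|$, because $b-Ax^*(b)\in-\mathcal K$. With $C_2=6\sqrt2\|A\|$, it follows that for $b\in\Omega$,

$$\tau(b)\le0\ \Rightarrow\ \|x_G(b)\|\le\delta,\qquad\quad \tau(b)\ge C_2\delta\ \Rightarrow\ \|x_G(b)\|\ge5\delta. \tag{9}$$

Let $\Sigma=\{b\in\Omega\mid0\le\tau(b)\le C_2\delta\}$. This layer has volume at most $C\delta$.

**Lemma 4.2** *If $S\subset\Sigma$ is compact and has diameter at most $\sqrt n\,\ell$, then*

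$$\operatorname{vol}(\operatorname{conv}S)\ge c\,\ell^{4-2n}\big(\operatorname{vol}_{n-1}\pi(S)\big)^3-C\delta\ell^{n-1}.$$

**Proof** Write $\pi(b)=(z_1,\eta)$ with $\eta\in\mathbb R^{n-2}$. Let $m(\eta)$ be the measure of the section of $\pi(S)$ at $\eta$. If $m(\eta)>0$, this section contains points $s_1<s_2<s_3$ with both gaps at least $m(\eta)/3$.

The function $z_1\mapsto\|z\|$ lies below its chord over $[s_1,s_3]$ by at least $c\,m(\eta)^2$ at $s_2$. Since $t=-\|z\|+O(\delta)$ on $S$, three points of $S$ above $s_1,s_2,s_3$ span a triangle of area at least

$$\tfrac12(s_3-s_1)\big(c\,m(\eta)^2-C\delta\big)\ge c\,m(\eta)^3-C\delta\ell.$$

The relevant values of $\eta$ form a set of measure at most $C\ell^{n-2}$. Integrating over this set and applying Hölder's inequality gives the claim. □

**Theorem 4.1** *Suppose that Assumption 2.1 holds and $\max_in_i\ge3$. For all small $\delta>0$, every $C^1$ penalty map with $\operatorname{Err}(G)\le\delta$ satisfies*

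$$\operatorname{Rad}(G)\le\frac{C\delta^{3/2}}{\ln(1/\delta)}.$$

**Proof** Let $0<\varepsilon<\min\{\operatorname{Rad}(G)/\delta,\sqrt\delta\}$. For small $\delta$, it suffices to prove that $\varepsilon\le C\sqrt\delta/\ln(1/\delta)$.

Put $\ell=M\sqrt\delta$, where the constant $M\ge1$ will be chosen below. Until then, no constant depends on $M$, and $\delta$ is small in terms of $M$. Tile $\mathbb R^n$ by closed cubes of side $\ell$. Let $\mathcal Q$ consist of the cubes that contain a point $w$ with

$$\|B(w)-b^0\|\le3\varrho,\qquad 2\le\|w-B(w)\|\le3.$$

Such a point has norm at most $4$, so $\#\mathcal Q\le C\ell^{-n}$.

Let $Q\in\mathcal Q$. By the Lipschitz properties above, $B$ maps the $\varepsilon$-neighborhood of $Q$ into $\Omega$, and $1<\|w-B(w)\|<5$ on $Q$. Thus $B(Q)\subset\Sigma$ by (9). The sets $B(Q)$ overlap only in null sets, so Lemma 4.1 gives

$$\sum_{Q\in\mathcal Q}\operatorname{vol}(\operatorname{conv}B(Q))\le C\delta\,e^{C\ell/\varepsilon}. \tag{10}$$

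Next, let $y\in\mathbb R^{n-1}$ satisfy $\|y-\pi(b^0)\|\le\varrho$. The segment $\{b\mid\pi(b)=y,\ 0\le\tau(b)\le C_2\delta\}$ lies within $3\varrho$ of $b^0$. By (9), the quantity $\|x_G(b)\|/\delta=\|w-B(w)\|$ takes every value in $[2,3]$ along it. On one cube, this quantity varies by at most $\sqrt n\,\ell$. Hence $y\in\pi(B(Q))$ for at least $1/(\sqrt n\,\ell)$ cubes $Q\in\mathcal Q$. Integrating over $y$ yields

$$\sum_{Q\in\mathcal Q}\operatorname{vol}_{n-1}\pi(B(Q))\ge c/\ell.$$

By Hölder's inequality, the sum of the third powers of these measures is at least $c\ell^{2n-3}$. Lemma 4.2 now gives

$$\sum_{Q\in\mathcal Q}\operatorname{vol}(\operatorname{conv}B(Q))\ge c\ell-C\delta/\ell=(cM-C/M)\sqrt\delta. \tag{11}$$

Choose $M$ with $cM-C/M\ge1$. Then (10) and (11) imply $e^{C\ell/\varepsilon}\ge c\delta^{-1/2}$, and the bound on $\varepsilon$ follows. □

## 5 A penalty map of optimal order

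The proof of Theorem 3.1(a) uses a direction $q$ in which $F$ varies slowly. Near the vertex, this direction turns rapidly with $x$. Along a face of a polyhedral cone it would not turn. We therefore construct a smoothing of $\|z\|$ that is nearly polyhedral for $\|z\|$ between the orders $\delta$ and $\sqrt\delta$, and round farther out.

Polyhedral approximation of the SOC [2] and log-sum-exp smoothing [1] are classical. The work here lies in choosing the polytope and a variable smoothing parameter so that (6) holds.

Fix $m\ge1$. For small $h>0$ and nonzero $z\in\mathbb R^m$, we write

$$L=\ln(1/h),\qquad \omega=L/h^3,\qquad R=\|z\|,\qquad \theta=z/R.$$

In Sects. 5.1 and 5.2, all constants depend only on $m$. In the end, $h^2$ will have the order of $\delta$.

### 5.1 Polyhedral approximation of the unit ball

We need a polytope whose nearly maximizing vertices are uniformly independent. The perturbation argument below adapts the idea of sliver exudation [6].

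**Lemma 5.1** *There is $\varepsilon_0\in(0,\frac12]$ with the following property. For all small $h$, there is a set $U\subset\{u\in\mathbb R^m\mid1\le\|u\|\le1+h^2\}$ with $\#U\le Ch^{1-m}$ such that, for every unit vector $\theta$:*

(a) $M(\theta):=\max_{u\in U}u^T\theta\ge1-h^2/2$.

(b) *The set $U(\theta):=\{u\in U\mid u^T\theta\ge(1-\varepsilon_0h^2)M(\theta)\}$ has at most $m$ elements, all within $3h$ of $\theta$.*

(c) *For any numbers $k_u$, $u\in U(\theta)$, there is $d$ with $u^Td=k_u$ on $U(\theta)$ and $\|d\|\le Ch^{-1}\max|k_u|$.*

**Proof** Let $\theta_1,\theta_2,\ldots$ be a maximal $h$-separated subset of the unit sphere. We take $u_j=(1+s_jh^2)\theta_j$, with $s_j\in[0,1]$ to be chosen. The bound on $\#U$ and part (a) hold for any choice. If $u_j\in U(\theta)$, then

$$\theta_j^T\theta\ge(1-h^2/2)^2/(1+h^2)\ge1-2h^2.$$

Hence $\|\theta_j-\theta\|\le2h$ and $\|u_j-\theta\|\le3h$.

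Call an index set $J$ *tied* if there is a vector $y$ with

$$\|y-\theta_j\|\le3h,\qquad |u_j^Ty-1|\le\varepsilon_0h^2\qquad(j\in J).$$

Subsets of tied sets are tied. The index set of $U(\theta)$ is tied, with $y=\theta/M(\theta)$. For a constant $\eta\in(0,1)$ to be chosen, call $J$ *thick* if

$$\operatorname{dist}\big(\theta_j,\operatorname{span}\{\theta_i\mid i\in J,\ i<j\}\big)\ge\eta h\qquad(j\in J).$$

For a tied and thick set $J=\{j_0<\dots<j_k\}$, consider the matrix

$$T_J=\big[\,u_{j_0},\ (u_{j_1}-u_{j_0})/h,\ \ldots,\ (u_{j_k}-u_{j_0})/h\,\big].$$

Each column has norm at most $8$ and distance at least $\eta$ from the span of the preceding columns. Thus $\#J\le m$ and $\det(T_J^TT_J)\ge\eta^{2m}$. The least singular value of $T_J$ is therefore bounded below in terms of $\eta$ and $m$. So (b) and (c) follow if all tied sets are thick.

We achieve this by induction. Suppose that $s_1,\dots,s_{j-1}$ are fixed and all tied subsets of $\{1,\dots,j-1\}$ are thick. Suppose that a value of $s_j$ makes $J\cup\{j\}$ tied but not thick, where $J\subset\{1,\dots,j-1\}$. Then $J$ is nonempty, tied and thick. Its points $\theta_i$ lie within $6h$ of $\theta_j$, so the number of possible sets $J$ is bounded in terms of $m$.

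Let $q=\sum_{i\in J}\beta_iu_i$ be the orthogonal projection of $\theta_j$ onto $\operatorname{span}\{u_i\mid i\in J\}$, and let $j_0=\min J$. The coefficients $\beta_i$ do not depend on $s_j$. Since $\|q-u_{j_0}\|\le7h$, the bound on $T_J$ gives $\sum|\beta_i|\le C_\eta$, where $C_\eta$ depends only on $\eta$ and $m$.

As $J\cup\{j\}$ is not thick, $\|\theta_j-q\|<\eta h$. If $y$ shows that $J\cup\{j\}$ is tied, then

$$|(\theta_j-q)^Ty|=|(\theta_j-q)^T(y-\theta_{j_0})|\le3\eta h^2.$$

Together with $|u_i^Ty-1|\le\varepsilon_0h^2$ for $i\in J\cup\{j\}$, this yields

$$\Big|\frac1{1+s_jh^2}-\sum_{i\in J}\beta_i\Big|\le\big(3\eta+(C_\eta+1)\varepsilon_0\big)h^2.$$

Thus $J$ excludes only an interval of values $s_j$, of length at most $8(3\eta+(C_\eta+1)\varepsilon_0)$. Choose first $\eta$ and then $\varepsilon_0$ so small that the excluded intervals have total length less than one. A permissible $s_j\in[0,1]$ then exists. □

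### 5.2 Smoothing approximation of the Euclidean norm

Define the convex increasing function

$$\zeta(R)=\tfrac12\Big(\sqrt{(R-h)^2+4h^3}+R-h\Big).$$

It satisfies $\zeta-h^3/\zeta=R-h$ and $\zeta(h^2)=h^2$. Consequently,

$$\zeta'=\frac{\zeta^2}{\zeta^2+h^3},\qquad\text{and}\qquad \max\{h^2,R-h\}\le\zeta\le R\ \ \text{ for }R\ge h^2. \tag{12}$$

With $\varepsilon_1=\varepsilon_0/(4m+80)$, put

$$\nu(z)=\frac{\varepsilon_1h^2\zeta(\|z\|)}{L},\qquad N_1(z)=\nu(z)\ln\sum_{u\in U}\exp\Big(\frac{u^Tz}{\nu(z)}\Big).$$

The function $(z,\nu)\mapsto\nu\ln\sum\exp(u^Tz/\nu)$ is jointly convex and nondecreasing in $\nu$. Since $\nu(\cdot)$ is convex, so is $N_1$. It is $C^\infty$ for $z\ne0$. From Lemma 5.1(a), (12) and $\ln\#U\le CL$, there is a constant $C_0\ge1$ with

$$(1-h^2/2)R\le N_1(z)\le R+C_0h^2\max\{R,h^2\}. \tag{13}$$

**Lemma 5.2** *Let $h^2\le R\le8h$, and put $\kappa=h/\nu=L/(\varepsilon_1h\zeta)$, so that $\kappa\le C\omega$. The following hold at $z$.*

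(a) $\theta^T\nabla N_1\ge1-Ch^2$ *and* $\|\nabla N_1\|\le1+Ch^2$. *In particular,* $\|\nabla N_1-\theta\|\le Ch$.

(b) $\|\nabla^2N_1\|\le CL/\zeta$.

(c) *For each $\|v\|\le1$, there is $d$ with $\|d\|\le C\kappa$ and $\|\nabla^3N_1[v,v]-\nabla^2N_1d\|\le C\omega$.*

(d) *If $R\le6h^2$, there is $d^0=\theta+O(h)$ with $\|\nabla^2N_1d^0\|\le C$.*

**Proof** Note that $1/\zeta\le\kappa\le h^{-4}$ for small $h$. Differentiating (12) gives $|\zeta^{(j)}|\le C\zeta'\zeta^{1-j}$ for $j=1,2,3$. Using $R\ge\zeta$ and $\zeta'\le\min\{1,\zeta^2/h^3\}$, we obtain

$$\|D^j\nu\|\le C\|\nabla\nu\|\zeta^{1-j}\ \ (j=1,2,3),\qquad \|\nabla\nu\|\le\frac\nu\zeta\le h^2,\qquad \|\nabla\nu\|\kappa^2\le C\omega. \tag{14}$$

Let $u_0\in U$ maximize $u^Tz$ at the given point, and keep $u_0$ fixed when differentiating. Put

$$y_u=\frac{(u-u_0)^Tz}{\nu},\qquad p_u=\frac{e^{y_u}}{\sum_{u'}e^{y_{u'}}},\qquad \bar u=\sum_up_uu,\qquad S=-\sum_up_u\ln p_u.$$

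At the given point, $\ln p_u\le y_u\le0$. Direct differentiation gives

$$\nabla N_1=\bar u+S\nabla\nu. \tag{15}$$

By (14),

$$\|D^jy_u\|\le C\big(\|u-u_0\|/\nu+|y_u|/\zeta\big)\zeta^{1-j},\qquad j=1,2.$$

Call $u$ *near* if $u\in U(\theta)$, and *far* otherwise. For near $u$, we have $\|u-u_0\|\le6h$ and $|y_u|\le Ch^2R/\nu\le C\zeta\kappa$. Hence $\|D^jy_u\|\le C\kappa^j$.

For far $u$, we have $|y_u|\le C\kappa$, and hence $\|D^jy_u\|\le Ch^{-6j}$. On the other hand, $R\ge\zeta$ gives $y_u\le-\varepsilon_0L/(2\varepsilon_1)$, so $p_u\le h^{2m+40}$. Therefore

$$\sum_{u\text{ far}}p_u(1+|\ln p_u|)\le C\sum_{u\text{ far}}\sqrt{p_u}\le Ch^{20}.$$

In each sum below, a far term is bounded by $Ch^{-12}p_u(1+|\ln p_u|)$. The far terms thus contribute $O(h^8)$ in total.

The first two directional derivatives of $\ln\sum e^{y_u}$ are $\sum p_u\dot y_u$ and $\sum p_u(\ddot y_u+\dot y_u^2)-(\sum p_u\dot y_u)^2$. So the derivatives of $\ln p_u$ obey the same bounds as those of $y_u$. There are at most $m$ near terms, and $p_u|\ln p_u|\le1$. It follows that $\|D^jS\|\le C\kappa^j$, and then from (14) that

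$$\|D^j(S\nabla\nu)\|\le C\|\nabla\nu\|\kappa^j,\qquad j=0,1,2. \tag{16}$$

In particular, $\nabla N_1=\bar u+O(h^2)$. Part (a) now follows from Lemma 5.1. Also $\|u-\bar u\|\le Ch$ for near $u$.

Next, $D\bar u[d]=\sum p_u(u-\bar u)Dy_u[d]$, where $\nu Dy_u[d]=(u-u_0)^Td-y_u\nabla\nu^Td$. Since $\sum p_u|y_u|\|u-\bar u\|\le Ch$, formulas (15) and (16) give

$$\nabla^2N_1=\frac1\nu\sum_up_u(u-\bar u)(u-u_0)^T+O(\|\nabla\nu\|\kappa). \tag{17}$$

The right-hand side is $O(h\kappa)$, which proves (b).

For (c), let $k_u=D^2p_u[v,v]/p_u$. The bounds on $\ln p_u$ give $|k_u|\le C\kappa^2$ for near $u$, and $|k_u|\le Ch^{-12}$ for far $u$. Since $\sum p_uk_u=0$, formulas (14)–(16) yield

$$\nabla^3N_1[v,v]=\sum_up_u(u-\bar u)k_u+O(\omega). \tag{18}$$

By Lemma 5.1(c), there is $d$ with $u^Td=\nu k_u$ for all near $u$ and $\|d\|\le C\nu\kappa^2/h=C\kappa$. In (17), the factor $(u-u_0)^T$ may be replaced by $u^T$, because $\sum p_u(u-\bar u)=0$. After multiplication by $d$, the near terms then agree with those of (18). The error term of (17) contributes $O(\|\nabla\nu\|\kappa^2)=O(\omega)$. This proves (c).

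For near $u$ we have $1-u^T\theta=O(h^2)$. Lemma 5.1(c) therefore gives $d^0=\theta+O(h)$ with $u^Td^0=1$ for all near $u$. This vector annihilates the near terms of (17). By (14), $\|\nabla^2N_1d^0\|\le C(1+\omega/\kappa)$. If $R\le6h^2$, then $\kappa\ge\omega/6$, and (d) follows. □

We now make the function round for large $R$ and constant near the origin. Fix a convex $C^\infty$ function $\chi$ with $\chi(s)=[s]_+$ for $|s|\ge1$. Define

$$N_2=(1+2C_0h^2)R-7C_0h^3,\qquad N_3=N_1+h^3\chi\Big(\frac{N_2-N_1}{h^3}\Big),\qquad N=h^2\chi\Big(\frac{N_3}{h^2}-4\Big). \tag{19}$$

**Proposition 5.1** *The function $N$ is convex and $C^\infty$ on $\mathbb R^m$, and it vanishes near the origin. Moreover:*

(a) $|N(z)-R|\le Ch^2(1+R)$ *and* $\|\nabla N\|\le1+Ch^2$.

(b) *If $R\ge6h^2$, then $\|\nabla N\|\ge1-Ch^2$ and $\|R\nabla N-z\|\le Ch^2(1+R)$.*

(c) $\|\nabla^2N\|\le C\omega$. *For each $z$ and each $\|v\|\le1$, there is $d$ with*

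$$\|d\|+\|\nabla^3N[v,v]-\nabla^2Nd\|\le C\omega.$$

**Proof** By (13), $N_2-N_1\le-h^3$ for $R\le2h$, and $N_2-N_1\ge h^3$ for $R\ge8h$. So $N_3=N_1$ in the first region and $N_3=N_2$ in the second. Likewise, $N=0$ for $R\le2h^2$, and $N=N_3-4h^2$ for $R\ge6h^2$. This proves smoothness.

Since $0\le\chi'\le1$, the function $N_3$ is a convex function of $(N_1,N_2)$ that is nondecreasing in each argument. Hence $N_3$ and $N$ are convex.

The gradient $\nabla N_3$ is a convex combination of $\nabla N_1$ and $(1+2C_0h^2)\theta$, and it equals the latter for $R\ge8h$. Thus (a) and (b) follow from (13) and Lemma 5.2(a). In particular, the error $O(h)$ in the direction of the gradient occurs only for $R\le8h$.

For (c), we distinguish four cases. In each of them, the bound on $\nabla^2N$ follows from the formulas given and Lemma 5.2(b).

*Case 1:* $R\le2h^2$ or $R\ge8h$. Here $\|\nabla^2N\|\le C/h$ and $\|D^3N\|\le C/h^2$, so we take $d=0$.

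*Case 2:* $6h^2\le R\le2h$. Here $N=N_1-4h^2$, and Lemma 5.2(c) applies.

*Case 3:* $2h\le R\le8h$. By (12), $\zeta\ge h$, so $\kappa\le CL/h^2$. For $\Delta=N_2-N_1$, Lemma 5.2 gives $\|\nabla\Delta\|\le Ch$ and $\|\nabla^2\Delta\|\le CL/h$. The weight $w=\chi'(\Delta/h^3)$ therefore satisfies $\|\nabla w\|\le C/h^2$ and $\|\nabla^2w\|\le CL/h^4$. Differentiating $\nabla N=\nabla N_1+w\nabla\Delta$, we obtain

$$\nabla^2N=(1-w)\nabla^2N_1+O(1/h),\qquad \nabla^3N[v,v]=(1-w)\nabla^3N_1[v,v]+O(\omega).$$

Since $\kappa/h\le C\omega$, the vector $d$ of Lemma 5.2(c) has the required property.

*Case 4:* $2h^2\le R\le6h^2$. Here $N=\varphi(N_1)$ with $\varphi(s)=h^2\chi(s/h^2-4)$. A nonnegative function $f$ on $\mathbb R$ satisfies Glaeser's inequality $(f')^2\le2f\sup|f''|$ [9]. For $f=\chi'$ and $f=\chi''$, this implies $|f'|\le C(f/h+h)$. Hence, at the point considered,

$$\varphi''=\beta(\varphi'+h^2),\qquad \varphi'''=\gamma(\varphi''+1),\qquad |\beta|+|\gamma|\le C/h^3.$$

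Put $a=\nabla N_1$ and $H=\nabla^2N_1$, so that $\|H\|\le CL/h^2$. Then $\nabla^2N=\varphi''aa^T+\varphi'H$. With the vector $d^1$ of Lemma 5.2(c),

$$\begin{aligned}\nabla^3N[v,v]&=\big(\varphi'''(a^Tv)^2+\varphi''v^THv\big)a+2\varphi''(a^Tv)Hv+\varphi'\nabla^3N_1[v,v]\\ &=\varphi''\big(\gamma(a^Tv)^2+v^THv\big)a+\varphi'H\big(d^1+2\beta(a^Tv)v\big)+O(\omega).\end{aligned}$$

Take $d=d^1+2\beta(a^Tv)v+sd^0$, with $d^0$ from Lemma 5.2(d). Choose $s$ so that $a^Td=\gamma(a^Tv)^2+v^THv$. Since $a^Td^0=1+O(h)$, we have $|s|\le C\omega$ and $\|d\|\le C\omega$. Finally,

$$\nabla^3N[v,v]-\nabla^2Nd=-s\varphi'Hd^0+O(\omega)=O(\omega).$$

This completes the proof. □

### 5.3 Penalty equations and convergence analysis

For a block $(t,z)\in\mathbb R\times\mathbb R^{n_i-1}$, let $N$ be the function (19) with $m=n_i-1$. If $n_i=1$, put $N=0$. Define $G_h$ blockwise by

$$G_h(t,z)=E\cdot\big(1,-\nabla N(z)\big),\qquad E=\exp\Big(\frac{N(z)-t}{h^3}\Big). \tag{20}$$

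On each block, $-G_h$ is the gradient of the convex function $h^3E$. So $G_h$ is a $C^\infty$ penalty map, and it depends only on $h$ and $\mathcal K$.

**Theorem 5.1** *Suppose that Assumption 2.1 holds. For all small $\delta>0$, there is $h>0$ such that the map (20) satisfies*

$$\operatorname{Err}(G_h)\le\delta,\qquad \operatorname{Rad}(G_h)\ge\frac{c\,\delta^{3/2}}{\ln(1/\delta)}.$$

**Proof** Let $\|b\|\le1$ and $\bar x=x_{G_h}(b)$. Since $\|G_h(0)\|=\sqrt r$, Lemma 2.1(a) bounds $\bar x$ and $G_h(\bar x)$. Thus every block $(t,z)$ of $\bar x$ has $R\le C$ and $E\le C$. In particular, $t-N(z)\ge-Ch^3\ge-h^2$.

Let $y$ be the corresponding block of $G_h(\bar x)$. We find a complementary pair $(\hat x,\hat y)$ within $Ch^2$ of $((t,z),y)$.

*Case 1:* $t-N(z)>h^2$. Then $E\le e^{-1/h}\le h^2$, and $t\ge R-Ch^2$ by Proposition 5.1(a). Take $\hat y=0$, and let $\hat x$ be the projection of $(t,z)$ onto $\mathcal K^{n_i}$.

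*Case 2:* $|t-N(z)|\le h^2$ and $R\le6h^2$. By Proposition 5.1(a), $\|(t,z)\|\le Ch^2$ and $\operatorname{dist}(y,\mathcal K^{n_i})\le Ch^2$. Take $\hat x=0$, and let $\hat y$ be the projection of $y$ onto $\mathcal K^{n_i}$.

*Case 3:* $|t-N(z)|\le h^2$ and $R>6h^2$. Put $\vartheta=\nabla N/\|\nabla N\|$, and take $\hat x=R(1,\vartheta)$ and $\hat y=E(1,-\vartheta)$. The distance bound follows from Proposition 5.1(a) and (b).

By Lemma 2.1(b), $\operatorname{Err}(G_h)\le C_3h^2$ for a constant $C_3$.

It remains to verify (6). Since $\ln E$ is $Ch^{-3}$-Lipschitz, we have $E\le C$ in every block of every point within $h^3$ of $\bar x$. On one block, put $a=(-1,\nabla N)$ and $H=\operatorname{diag}(0,\nabla^2N)$. For $d=(d_t,d_z)$ and $v=(v_t,v_z)$ with $\|v\|\le1$,

$$-G_h'd=E\big\{h^{-3}(a^Td)a+Hd\big\},$$

$$-G_h''[v,v]=E\Big\{\big(h^{-6}(a^Tv)^2+h^{-3}v^THv\big)a+2h^{-3}(a^Tv)Hv+\big(0,\nabla^3N[v_z,v_z]\big)\Big\}.$$

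Let $d^N$ be the vector of Proposition 5.1(c) for $v_z$. Set $d_z=d^N+2h^{-3}(a^Tv)v_z$, and choose $d_t$ so that $a^Td=h^{-3}(a^Tv)^2+v^THv$. Then $\|d\|\le C\omega$ and

$$\|G_h''[v,v]-G_h'd\|=E\,\big\|\nabla^3N[v_z,v_z]-\nabla^2Nd^N\big\|\le C\omega.$$

Combining the blocks, we obtain (6) with $C\omega$ in place of $\omega$. Lemma 2.2 gives $\operatorname{Rad}(G_h)\ge c/\omega=ch^3/\ln(1/h)$. The choice $h=\sqrt{\delta/C_3}$ completes the proof. □

## 6 Conclusions

For a fixed positive definite SOCLCP matrix and a product cone with $\max_in_i\ge3$, we have found the best Newton radius of monotone penalty equations of accuracy $\delta$. Its order is $\delta^2$ among spectral maps, and the LOPEs of [10] attain this order with a suitable smoothing function. Among all $C^1$ penalty maps its order is $\delta^{3/2}/\ln(1/\delta)$. So the radius of the LOPEs can be enlarged by a factor of order $\delta^{-1/2}/\ln(1/\delta)$, and by no more within this class.

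These results concern guaranteed contraction of undamped Newton steps in the Euclidean norm, uniformly over $\|b\|\le1$. They do not bound the whole basin of attraction or the radius for a single nondegenerate $b$. The constants depend on $A$ and $\mathcal K$. For $n_i\ge3$, the map (20) uses on the order of $\delta^{-(n_i-2)/2}$ vertices in the $i$th block. Whether the optimal order can be attained by a map that is cheap to evaluate for large cones remains open.
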